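# LOCAL MINIMA OF THE INTEGRATED SQUARED DISTANCE FOR EQUALLY WEIGHTED NORMAL MIXTURES, WITH APPLICATIONS TO THE COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

Edelman (1988) estimated the distribution of $n$ normal means by fitting an equally weighted mixture of unit-variance normal distribution functions to the data in integrated squared distance. The criterion is not convex, and his theory covers only its global minimum. It is shown that, when the fitted means are confined to an interval of length $L$, every local minimum is at most $e^{2L^2}$ times the global one, for all data and any number of components. Consequently, if the target is itself such a mixture with the same number of components, every local minimum is global, wherever the means lie. The likelihood lacks this property. For means in a fixed interval, every local minimizer constrained to that interval estimates the marginal distribution function at the optimal rate $1/n$ and yields an asymptotically optimal compound decision rule, and every unconstrained one attains the rate $n^{-1+o(1)}$. Local minima need not be unique, however. For two equal groups of means at least 2 apart, their number exceeds a constant times $\sqrt n$ with probability bounded away from zero, and the comparison factor must grow at least linearly in $L$.

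*AMS subject classifications.* Primary 62C12; secondary 62C25, 62G05, 90C26.

*Key words and phrases.* Compound decision theory, minimum distance estimation, local minima, normal mixtures, total positivity.

**1. Introduction.** In answer to a problem of Robbins, Edelman (1988) proposed the following procedure. Let $X_1,\dots,X_n$ be independent normal variables with means $\theta_1,\dots,\theta_n$ and variance 1, and let $E_n$ be their empirical distribution function. The empirical distribution of the means is estimated by that of a vector $a$ minimizing

$$\int_{-\infty}^{\infty}\Big\{\frac1n\sum_{j=1}^n\Phi(x-a_j)-E_n(x)\Big\}^2dx .$$

His proofs compare the minimum with the value at the true means, and so require a global minimizer. His computations produce a local one. He reported that different starting points had always led to the same answer, while noting that this proves nothing. This suggests a question:

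*How much worse than the global minimum can a local minimum of this criterion be?*

For the likelihood the answer is discouraging. Srebro (2007) asked whether the population likelihood of an equally weighted normal mixture can have nonglobal local maxima. The symmetric two-component problem is well behaved [Xu, Hsu and Maleki (2016), Daskalakis, Tzamos and Zampetakis (2017)]. Jin et al. (2016) showed, however, that three components on the line can produce arbitrarily bad local maxima, and Chen et al. (2020) have described their structure. Positive results are available when the weights are allowed to vary [Chizat and Bach (2018), Yan, Wang and Rigollet (2024)]. The closest in method to the present work is the preprint arXiv:2612.34252, which treats the univariate likelihood with free weights by counting zeros through the variation-diminishing property of the normal kernel.

Less is known for distance criteria. Alon, Globerson and Wiesel (2021) proved that a kernel distance has no nonglobal local minima for a symmetric mixture of two normals. Zhang (2023) proposed fitting normal mixtures by gradient descent on the criterion above, which is now often called the Cramér distance. A multiplicative comparison of its local and global minima, or the absence of nonglobal population minima for a general number of equal weights, does not appear to have been established.

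It will be shown below that, when the fitted means range over an interval of length $L$, the ratio of a local minimum to the global one is at most $e^{2L^2}$. The bound involves neither the data, the number of components, nor the distances between them. It therefore settles the correctly specified population problem, where the global minimum is 0, and it also applies to Edelman's problem, where there are as many components as observations. Counting zeros gives no bound of this kind, and the main tool is instead an inequality for determinants of the normal kernel which does not deteriorate with their order. Next, unconstrained local minima will be treated, and Edelman's convergence results will be extended to all local minimizers when the means lie in a fixed interval. Finally, it will be shown that the uniqueness he observed fails in large samples, and that some restriction on the range of the means is necessary.

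**2. Some comparison theorems.** Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$, $|\cdot|$ is Euclidean length, and $c,C$ are positive absolute constants which may change from line to line. Let $\phi_t(x)=\phi(x-t)$, with $\phi=\Phi'$, and

$$K(s,t)=\langle\phi_s,\phi_t\rangle=(4\pi)^{-1/2}e^{-(s-t)^2/4}.$$

For $a\in\mathbb R^k$, let $G_a$ be the empirical distribution function of $a_1,\dots,a_k$, and let $F_a(x)=k^{-1}\sum_j\Phi(x-a_j)$. Fix any distribution function $H$ with finite mean, and put

$$Q(a)=\|F_a-H\|^2 .$$

Edelman's criterion is the case $H=E_n$, $k=n$. In terms of

$$V_a(t)=\langle H-F_a,\phi_t\rangle=\int\Phi(t-x)\,dH(x)-\frac1k\sum_{j=1}^k\Phi\Big(\frac{t-a_j}{\sqrt2}\Big),\tag{1}$$

the derivatives of $Q$ are

$$\frac{\partial Q}{\partial a_j}=\frac2kV_a(a_j),\qquad \frac{\partial^2Q}{\partial a_i\partial a_j}=\frac2k\Big\{V_a'(a_j)1_{\{i=j\}}+\frac1kK(a_i,a_j)\Big\}.\tag{2}$$

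Let $I$ be a closed interval, possibly $\mathbb R$. A point $a\in I^k$ will be called *stable in $I$* if

(i) $(t-a_j)V_a(a_j)\ge0$ for all $j$ and all $t\in I$;

(ii) $V_a'(a_j)\ge0$ whenever $a_j$ is interior to $I$ and equals another coordinate $a_i$.

Every local minimizer of $Q$ on $I^k$ is stable in $I$. Indeed, (i) is the first-order condition. If two equal interior coordinates are moved in opposite directions at unit speed, the second derivative of $Q$ is $4V_a'(a_j)/k$, which gives (ii).

Two lemmas are needed. For strictly increasing vectors $x,y\in\mathbb R^m$, put

$$\Delta(x,y)=\det[K(x_i,y_j)],\qquad \Gamma(x)=\Delta(x,x).$$

These determinants are positive [Karlin (1968)]. Since $\Delta(x,y)$ is the inner product of two exterior products, $\Delta(x,y)^2\le\Gamma(x)\Gamma(y)$. The first lemma reverses this inequality up to a factor. A nonnegative function $f$ is called *log-supermodular* if $f(v\vee v')f(v\wedge v')\ge f(v)f(v')$, where maxima and minima are taken coordinatewise.

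LEMMA 1. *The function $\Delta$ is log-supermodular in its $2m$ arguments, and*

$$\Delta(x,y)\ge e^{-|x-y|^2/4}\{\Gamma(x)\Gamma(y)\}^{1/2}.\tag{3}$$

PROOF. The first assertion is a form of the familiar positive dependence of nonintersecting paths. By the formula of Karlin and McGregor (1959),

$$\Delta(x,y)=p(x,y)\prod_iK(x_i,y_i),$$

where $p(x,y)$ is the probability that independent Brownian bridges of duration 2, from $x_i$ to $y_i$, never meet. Define $\Delta_N$ by replacing $p$ with the probability that the bridges are weakly ordered at the multiples of $2^{1-N}$. If $g$ is the normal density with mean 0 and variance $2^{1-N}$, and $x^0=x$, $x^{2^N}=y$, then

$$\Delta_N(x,y)=\int\prod_{l=1}^{2^N}\Big[1\{x_1^l\le\dots\le x_m^l\}\prod_{i=1}^mg(x_i^l-x_i^{l-1})\Big]dx^1\cdots dx^{2^N-1}.$$

Each factor is log-supermodular, and this property is preserved by products and by integrating out variables [Karlin and Rinott (1980)]. Hence $\Delta_N$ is log-supermodular.

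As $N\to\infty$, the probability defining $\Delta_N$ decreases to the probability of weak ordering at all times. For every $\varepsilon>0$ this lies between $p(x,y)$ and $p(x+\varepsilon v,y+\varepsilon v)$, where $v=(1,\dots,m)$. Since $p$ is continuous, $\Delta_N\to\Delta$, and the first assertion follows.

Now let $f=\log\Delta$ and $B_{ij}=\partial^2f/\partial x_i\partial y_j$. Log-supermodularity gives $B_{ij}\ge0$. Adding a number $s$ to every $x_i$ changes $f$ by

$$-\frac s2\sum_i(x_i-y_i)-\frac{ms^2}4 .$$

Therefore $\sum_iB_{ij}=1/2$, and likewise $\sum_jB_{ij}=1/2$. Thus $2B$ is doubly stochastic, and $B$ has operator norm at most $1/2$. With $d=y-x$,

$$f(x,x)+f(y,y)-2f(x,y)=\int_0^1\!\!\int_0^1d^{\mathsf T}B(x+sd,x+td)\,d\;ds\,dt\le\frac{|d|^2}2,$$

which is (3). □

For the second lemma, let $J_1,\dots,J_m$ be disjoint bounded open intervals, listed from left to right. Let $D$ be a bounded function vanishing almost everywhere off their union. Suppose that on each $J_i$ it is not null and satisfies $\sigma_iD\ge0$ for some sign $\sigma_i$. For a set $A$ of indices, let $\nu_A$ be the probability measure on $\prod_{i\in A}J_i$ with density

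$$N_A^{-1}\,\Gamma(x)^{1/2}\prod_{i\in A}|D(x_i)|,$$

where $N_A$ is the normalizing constant.

LEMMA 2. *Let $u=\int D(t)\phi_t\,dt$ and $\rho\in L^2(\mathbb R)$. Suppose that $w_1<\dots<w_m$ and an index $i_0$ satisfy*

$$\langle\rho,\phi_{w_i}\rangle=0\quad(i\ne i_0),\qquad \sigma_{i_0}\langle\rho,\phi_{w_{i_0}}\rangle\le0 .$$

*Suppose also that, for some $\kappa\in(0,1]$ and with $w_A=(w_i)_{i\in A}$,*

$$\int e^{-|x-w_A|^2/4}\,d\nu_A(x)\ge\kappa\tag{4}$$

*for $A=\{1,\dots,m\}$ and, if $m>1$, for $A=\{1,\dots,m\}\setminus\{i_0\}$. Then*

$$\max(\|u\|,\|\rho\|)\le\kappa^{-2}\|\rho-u\|.$$

PROOF. Put $u_i=\int_{J_i}|D(t)|\phi_t\,dt$, so that $u=\sum\sigma_iu_i$. For either set $A$, multilinearity, (3) and (4) give

$$\det[\langle u_i,\phi_{w_j}\rangle]_{i,j\in A}=\int\Delta(x,w_A)\prod_{i\in A}|D(x_i)|\,dx\ge\kappa N_A\Gamma(w_A)^{1/2}>0.\tag{5}$$

In the same way, $\Delta(x,y)\le\{\Gamma(x)\Gamma(y)\}^{1/2}$ gives $\det[\langle u_i,u_j\rangle]_{i,j\in A}\le N_A^2$.

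Let $U_A$ be the span of the $u_i$, $i\in A$, and let $\Pi_A$ be orthogonal projection onto the span of the $\phi_{w_i}$, $i\in A$. The product of the singular values of $\Pi_A$ restricted to $U_A$ equals the determinant in (5) divided by the square roots of the two Gram determinants. It is therefore at least $\kappa$. No singular value exceeds 1, so

$$\|\Pi_Af\|\ge\kappa\|f\|\qquad(f\in U_A).\tag{6}$$

Write $\Pi$ for the projection belonging to the full index set, and $\Pi'$, $U'$ for the projection and span with $i_0$ omitted (both are zero if $m=1$). Since $\Pi'\rho=0$, (6) and equality of dimensions provide $v\in U'$ with

$$\Pi'v=\Pi'u=\Pi'(u-\rho),\qquad\|v\|\le\kappa^{-1}\|u-\rho\|.\tag{7}$$

The vector $\sigma_{i_0}(u-v)$ differs from $u_{i_0}$ by an element of $U'$, and is orthogonal to $\phi_{w_j}$ for $j\ne i_0$. Substitute it for $u_{i_0}$ in the full determinant and expand along that row. This shows that $\sigma_{i_0}\langle u-v,\phi_{w_{i_0}}\rangle$ is the ratio of the two determinants in (5), an empty determinant being 1. In particular it is positive.

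Let $e$ be the unit vector in the direction of $\sigma_{i_0}(\phi_{w_{i_0}}-\Pi'\phi_{w_{i_0}})$. Then $\langle u-v,e\rangle>0$ and $\langle\rho,e\rangle\le0$, so that

$$\langle v,e\rangle\le\langle u,e\rangle\le\langle u-\rho,e\rangle .$$

Since $\|\Pi f\|^2=\|\Pi'f\|^2+\langle f,e\rangle^2$ for every $f$, it follows from (7) that

$$\|\Pi u\|\le\max(\|v\|,\|u-\rho\|)\le\kappa^{-1}\|u-\rho\|.$$

By (6), $\|u\|\le\kappa^{-2}\|u-\rho\|$.

If $\langle\rho,u\rangle\le0$, then $\|\rho\|\le\|\rho-u\|$. Otherwise, apply what has been proved to all positive multiples of $\rho$. The sine of the angle between $\rho$ and $u$ is then at least $\kappa^2$, whence $\|\rho-u\|\ge\kappa^2\|\rho\|$. □

Lemma 2 may be regarded as a quantitative relative of the fact that a matrix with positive principal minors cannot reverse the signs of a nonzero vector [Gale and Nikaido (1965); for totally positive matrices, see Choudhury, Kannan and Khare (2021)].

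THEOREM 1. *Let $I$ have length $L<\infty$, and let $a\in I^k$ be stable in $I$. Then, for every $b\in I^k$,*

$$\max(\|F_a-F_b\|,\ \|F_a-H\|)\le e^{L^2}\|F_b-H\|.$$

*In particular, every local minimizer $a$ of $Q$ on $I^k$ satisfies*

$$Q(a)\le e^{2L^2}\min_{I^k}Q .$$

PROOF. Put $D=G_b-G_a$ and $\rho=H-F_a$. Then

$$u=\int D(t)\phi_t\,dt=F_b-F_a,\qquad\rho-u=H-F_b .$$

Arrange both $a$ and $b$ in nondecreasing order, and discard the indices with $a_j=b_j$. If none remain there is nothing to prove. Each remaining index contributes $k^{-1}\operatorname{sgn}(a_j-b_j)$ to $D$ on the interval between $a_j$ and $b_j$.

Divide these indices into maximal runs of constant sign. The signs $\sigma_1,\dots,\sigma_m$ of the runs alternate. Let $J_i$ be the interior of the convex hull of the $a_j$ and $b_j$ in the $i$th run. If $j<j'$ have opposite signs, then

$$b_j<a_j\le a_{j'}<b_{j'}\qquad\text{or}\qquad a_j<b_j\le b_{j'}<a_{j'}.\tag{8}$$

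Hence the $J_i$ are disjoint and ordered, and on $J_i$ the function $\sigma_iD$ is nonnegative and not null.

Let $z_i$ be any of the $a_j$ in the $i$th run. Condition (i), with $t=b_j$, gives

$$\sigma_iV_a(z_i)\le0 .$$

By (8), $z_i\le z_{i+1}$, and equality is possible only when $\sigma_i=1$ and $\sigma_{i+1}=-1$. In that case the common value is an endpoint of both intervals, is interior to $I$, and is a repeated coordinate of $a$. Thus $V_a=0$ and $V_a'\ge0$ there. No three of the $z_i$ coincide.

A perturbation will make the inequalities strict. The functions $\phi_z$ and $\phi_z'$, for finitely many distinct $z$, are linearly independent. There is therefore an $h\in L^2(\mathbb R)$ such that $t\mapsto\langle h,\phi_t\rangle$ has value $-\sigma_i$ at each unshared $z_i$, and has value 0 and derivative 1 at each shared one. Let $\rho_\varepsilon=\rho+\varepsilon h$, with $\varepsilon>0$. Whenever $z_i=z_{i+1}$, move these two points slightly apart, into $J_i$ and $J_{i+1}$. The result is a sequence

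$$z_1<\dots<z_m,\qquad z_i\in\bar J_i,\qquad\sigma_i\langle\rho_\varepsilon,\phi_{z_i}\rangle<0 .$$

Since the signs alternate, $t\mapsto\langle\rho_\varepsilon,\phi_t\rangle$ has a zero $w_i\in(z_{i-1},z_i)$ for each $i\ge2$. Take $w_1=z_1$ and $i_0=1$.

Let $r_i$ be the right endpoint of $J_i$, and let $r_0=r_{-1}$ be the left endpoint of $I$. Both $w_i$ and $J_i$ lie in $[r_{i-2},r_i]$. The lengths of these intervals sum to at most $L$ over odd $i$, and to at most $L$ over even $i$. Therefore

$$\sum_i(x_i-w_i)^2\le2L^2\qquad\text{whenever }x_i\in J_i\text{ for all }i.\tag{9}$$

Lemma 2 now applies to $\rho_\varepsilon$ with $\kappa=e^{-L^2/2}$. Letting $\varepsilon\to0$ completes the proof. □

COROLLARY 1. *Suppose that $H=F_b$ for some $b\in\mathbb R^k$. Then every local minimizer of $Q$ on $\mathbb R^k$ is a permutation of $b$. At every other critical point the Hessian has a negative eigenvalue.*

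PROOF. A critical point $a$ with nonnegative definite Hessian is stable in any bounded closed interval containing the coordinates of $a$ and $b$. Theorem 1 gives $F_a=F_b$. The normal characteristic function has no zeros, so $G_a=G_b$. □

With sample data, an unconstrained local minimizer may have coordinates well outside the range of the true means. The available bound on their distance is of order $\sqrt{\log n}$, which is too large to be inserted in Theorem 1. The next two results show that such coordinates cost much less than that theorem suggests.

LEMMA 3. *Let $(x,t,y)$ and $(x,t',y)$ be strictly increasing vectors, where $t<t'$ are scalars and $x$ or $y$ may be empty. If $y_i\ge t'+i/2$ for all $i$, then $\Gamma(x,t',y)\ge c\,\Gamma(x,t,y)$.*

PROOF. By Lemma 1, $\Gamma$ is log-supermodular. Subtracting $s>0$ from every coordinate of $x$, and then letting $s\to\infty$, gives

$$\frac{\Gamma(x,t',y)}{\Gamma(x,t,y)}\ge\frac{\Gamma(x-s,t',y)}{\Gamma(x-s,t,y)}\longrightarrow\frac{\Gamma(t',y)}{\Gamma(t,y)}.$$

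The limit is the ratio of the squared distances of $\phi_{t'}$ and $\phi_t$ from the span of the $\phi_{y_i}$. The second distance is at most $\|\phi\|$, so it suffices to bound the first from below. By translation, assume $t'=0$.

Write

$$\prod_i\big(1-e^{(z-y_i)/4}\big)=\sum_j\beta_je^{jz/4},$$

and put $r=e^{-1/8}$ and $\gamma=\prod_{i\ge1}(1-r^i)>0$. Since $e^{-y_i/4}\le r^i$,

$$|\beta_j|\le\sum_{1\le i_1<\dots<i_j}r^{i_1+\dots+i_j}=\frac{r^{j(j+1)/2}}{\prod_{i\le j}(1-r^i)}\le\gamma^{-1}e^{-j(j+1)/16}.$$

Hence $h=\sum_j\beta_je^{j^2/16}\phi_{j/2}$ has $\|h\|\le C$. Also

$$\langle h,\phi_z\rangle=K(0,z)\prod_i\big(1-e^{(z-y_i)/4}\big),$$

which vanishes at every $y_i$ and is at least $\gamma K(0,0)$ at $z=0$. The distance in question is therefore at least $\gamma K(0,0)/C$. □

THEOREM 2. *Let $a\in\mathbb R^k$ be stable in $\mathbb R$, with all coordinates within distance $\ell$ of a closed interval $I$ of length $L$. Then, for every $b\in I^k$,*

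$$\max(\|F_a-F_b\|,\ \|F_a-H\|)\le\exp\{2L^2+C(1+\ell)\}\,\|F_b-H\|.$$

PROOF. Let $I=[\alpha,\beta]$, and form $D$, $\rho$ and the runs as before. Any indices with $a_j>\beta$ belong to the last run, whose sign is then positive. If there are such indices, the interval of that run is subdivided as follows.

From each cell $(\beta+l-1,\beta+l]$, $l=1,2,\dots$, which contains coordinates of $a$, select the largest. Call the selected points $\zeta_1<\dots<\zeta_q$. Let $\zeta_0$ be the largest $a_j$ of the run which lies in $I$, or the left endpoint of the run's interval if there is none. Cut the interval at these points, and call the pieces $(\zeta_{i-1},\zeta_i)$, $1\le i\le q$, *outer*. Within the run's interval, $D$ decreases only at the $a_j$ of the run. Hence $|D|$ is nondecreasing on $(\zeta_{i-1},\zeta_i-1)$, when this is nonempty.

Coordinates below $\alpha$ are treated symmetrically. There are at most $2\lceil\ell\rceil$ outer intervals, of total length at most $L+2\ell$. To each is assigned, as its point $w$, its outer endpoint. This is a coordinate of $a$ outside $I$, and hence a zero of $V_a$.

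The remaining intervals will be called *inner*. They lie in $I$ and alternate in sign, and the closure of each contains an $a_j$ of its run. Apply to them the construction in the proof of Theorem 1, requiring in addition that $\langle h,\phi_w\rangle=0$ at the points $w$ just assigned. This supplies their points $w_i$, which satisfy (9), and $i_0$ is taken to be the first inner index. If there are no inner intervals, $i_0$ is arbitrary. It remains to verify (4).

Under $\nu_A$, consider the conditional density of the coordinate in a right outer interval $J=(\zeta_{i-1},\zeta_i)$, given all the others. Suppose that $|J|>2$, and take

$$\zeta_{i-1}<t<\zeta_i-2<t'<\zeta_i-1 .$$

The points $\zeta_1,\dots,\zeta_q$ lie in different cells. The $j$th coordinate to the right therefore exceeds $t'+\max(1,j-1)\ge t'+j/2$. By Lemma 3 and the monotonicity of $|D|$, the conditional density at $t'$ is at least $c$ times that at $t$. It follows that the coordinate is within 2 of $\zeta_i$ with conditional probability at least $c/(1+|J|)\ge ce^{-|J|}$, where $c\le1$. The same bound is trivial if $|J|\le2$, and it holds on the left by symmetry.

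By successive conditioning, all outer coordinates are within 2 of their assigned points with probability at least $c^{2\lceil\ell\rceil}e^{-L-2\ell}$. On this event $|x-w_A|^2\le2L^2+8\lceil\ell\rceil$. Thus (4) holds for both index sets with

$$\kappa=\exp\{-L^2/2-L-C(1+\ell)\}.$$

Apply Lemma 2, let $\varepsilon\to0$, and use $2L\le L^2+1$. □

The statistical consequences may now be stated. For $a\in\mathbb R^n$, let

$$t_a(x)=x+F_a''(x)/F_a'(x)$$

be the Bayes rule with respect to $G_a$. Among rules which apply one fixed function to each observation, $t_\theta$ minimizes the average compound risk.

COROLLARY 2. *Let $X_i\sim N(\theta_i,1)$, $1\le i\le n$, be independent, with all means in a closed interval $I$ of length $L$. Take $H=E_n$ and $k=n\ge2$, and let $\hat\theta$ be a measurable function of the data.*

(a) *If $\hat\theta$ is stable in $I$, then*

$$\mathbb E\|F_{\hat\theta}-F_\theta\|^2\le\frac{e^{2L^2}}{n\sqrt\pi}.$$

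(b) *If $\hat\theta$ is stable in $\mathbb R$, then*

$$\mathbb E\|F_{\hat\theta}-F_\theta\|^2\le n^{-1}\exp\big(4L^2+C\sqrt{\log n}\,\big).$$

(c) *In either case, for fixed $I$, any integer $r\ge0$ and any $\alpha<1$, uniformly in $\theta\in I^n$,*

$$\mathbb E\|G_{\hat\theta}-G_\theta\|^2=O\big((\log n)^{-1/2}\big),\qquad\mathbb E\|F_{\hat\theta}^{(r)}-F_\theta^{(r)}\|^2=O(n^{-\alpha}).$$

(d) *In case* (a)*, for fixed $I$ and uniformly in $\theta\in I^n$,*

$$\frac1n\sum_{i=1}^n\mathbb E\{t_{\hat\theta}(X_i)-\theta_i\}^2-\frac1n\sum_{i=1}^n\mathbb E\{t_\theta(X_i)-\theta_i\}^2\to0 .$$

PROOF. The difference $E_n-F_\theta$ is an average of $n$ independent centered elements of $L^2(\mathbb R)$. Their norms have a common law, free of $\theta$, with all moments finite. Hence

$$\mathbb E\|E_n-F_\theta\|^2=\frac1n\int\Phi(1-\Phi)=\frac1{n\sqrt\pi},\qquad\mathbb E\|E_n-F_\theta\|^4\le\frac C{n^2}.\tag{10}$$

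Part (a) follows from Theorem 1 with $b=\theta$.

For (b), let $z$ be the largest coordinate of $\hat\theta$. The equation $V_{\hat\theta}(z)=0$ and (1) give

$$1-\Phi(z-\max_iX_i)\ge\frac1n\sum_i\{1-\Phi(z-X_i)\}\ge\frac1{2n},$$

so that $z\le\max_iX_i+\sqrt{2\log n}$. The smallest coordinate is treated likewise. Theorem 2 therefore applies with $\ell=\max_i|X_i-\theta_i|+\sqrt{2\log n}$. For $s>0$,

$$\Pr\big(\ell>2\sqrt{2\log n}+s\big)\le e^{-s^2/2},$$

and (b) follows from Schwarz's inequality and (10).

The remaining arguments are Edelman's. Splitting Plancherel's integral at $|t|=T$ gives

$$\|G_a-G_b\|^2\le e^{T^2}\|F_a-F_b\|^2+\frac4{\pi T},$$

$$\|F_a^{(r)}-F_b^{(r)}\|^2\le T^{2r}\|F_a-F_b\|^2+\frac4\pi\int_T^\infty t^{2r-2}e^{-t^2}dt .$$

Take $T^2=\frac12\log n$ in the first bound and $T^2=\log n$ in the second to obtain (c).

In (d), both rules take values in $I$, so the difference of risks is at most

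$$\frac{2L}n\sum_i\mathbb E|t_{\hat\theta}(X_i)-t_\theta(X_i)|$$

in absolute value. By (c) and the inequality $\sup|g|^2\le\|g\|\,\|g'\|$, the first two derivatives of $F_{\hat\theta}-F_\theta$ tend to 0 uniformly, in probability. On each compact set, $F_\theta'$ is bounded below uniformly in $\theta\in I^n$. Hence $t_{\hat\theta}-t_\theta\to0$ in probability, uniformly on compact sets. This difference is bounded by $L$, and the $X_i$ are uniformly tight, which proves (d). □

No estimator can improve on the order $1/n$ in (a) when $L>0$. Two constant mean vectors whose coordinates differ by $n^{-1/2}$ cannot be distinguished with vanishing error, and their functions $F_\theta$ are at squared distance of order $1/n$.

**3. Computation and multiplicity of local minima.** Stable points can be found without inverting a matrix or choosing a step size. Consider the simultaneous update

$$a_j\leftarrow a_j-V_a(a_j),\qquad j=1,\dots,k,\tag{11}$$

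where $H$ is either an empirical distribution function or of the form $F_b$. By (2), this is gradient descent with unit step on $kQ/2$. That function is real analytic and tends to infinity with $|a|$, and its Hessian has norm at most $\phi(0)+K(0,0)<1$.

Two general results then apply. For an analytic function, bounded gradient descent iterates with such a step converge to a single critical point [Absil, Mahony and Andrews (2005)]. The starting points from which they converge to a point whose Hessian has a negative eigenvalue form a Lebesgue null set [Lee et al. (2019)].

Thus, from almost every starting point, (11) converges to a point stable in $\mathbb R$. If $H=F_b$ with $b\in\mathbb R^k$, the limit is a permutation of $b$. In the setting of Corollary 2, with a starting point drawn from any density, the limit satisfies parts (b) and (c).

The limit may nevertheless depend on the starting point. The next theorem shows this for what is essentially the two-point design of Edelman's simulations.

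THEOREM 3. *There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$ be even and $\tau\ge1$. Suppose that half of the means equal $-\tau$ and half equal $\tau$, and take $H=E_n$, $k=n$. With probability at least $c$, the criterion $Q$ has at least $c\sqrt n$ strict local minimizers in $(-\tau-1,\tau+1)^n$, no two of which are permutations of each other. At most two of these are global minimizers. One of them satisfies*

$$\|G_a-G_\theta\|^2\ge c\tau/n$$

*and, if $\tau\ge C$, also $Q(a)\ge c\tau\,Q(\theta)$.*

PROOF. Put $\mu_1=-\tau$, $\mu_2=\tau$, $\Psi(t)=\Phi(t/\sqrt2)$ and

$$\xi(t)=\langle E_n-F_\theta,\phi_t\rangle=\frac1n\sum_i\{\Phi(t-X_i)-\Psi(t-\theta_i)\}.$$

For a small absolute constant $\eta$, to be fixed below, consider the event

$$|\xi(\mu_r)|\le\frac\eta{\sqrt n},\quad\xi'(\mu_r)\ge\frac1{\sqrt n}\quad(r=1,2),\qquad\|E_n-F_\theta\|\le\frac B{\sqrt n}.\tag{12}$$

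The vector $\sqrt n\,(\xi(\mu_1),\xi(\mu_2),\xi'(\mu_1),\xi'(\mu_2))$ is a normalized sum of independent bounded vectors. Its covariance depends only on $\tau$, and extends continuously to $\tau\in[1,\infty]$. For finite $\tau$ the covariance is nonsingular, because no nontrivial combination of the functions $\Phi(\mu_r-x)$ and $\phi(\mu_r-x)$ is constant. At $\tau=\infty$ it splits into two blocks, each nonsingular for the same reason.

The central limit theorem, applied along subsequences on which $\tau$ converges in $[1,\infty]$, shows that the conditions on $\xi$ have probability bounded below, uniformly in $\tau$, for large $n$. By (10), the same is true of (12) if the constant $B$ is large enough. Assume from now on that (12) holds.

For $|\delta|\le\eta/\sqrt n$ and $s\in\mathbb R^2$ with $|s|\le1/\sqrt n$, let $F_{\delta,s}$ be the mixture with weights $p_1=\frac12+\delta$ and $p_2=\frac12-\delta$ at $\mu_1+s_1$ and $\mu_2+s_2$. It is of the form $F_a$ whenever $n\delta$ is an integer. The corresponding function (1) is

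$$V(t)=\xi(t)+\sum_{r=1}^2\Big\{\tfrac12\Psi(t-\mu_r)-p_r\Psi(t-\mu_r-s_r)\Big\}.$$

All terms $o(1)$ below are uniform in $\tau$, $\delta$ and $s$. By Schwarz's inequality and (12), the functions $\xi,\xi',\xi''$ are uniformly $o(1)$, and hence so are $V$ and $V'$.

For fixed $\delta$, the map $T(s)=(V(\mu_1+s_1),V(\mu_2+s_2))$ satisfies $|T(0)|\le C\eta/\sqrt n$. Its Jacobian is $M+o(1)$, where $M=\frac12[K(\mu_r,\mu_{r'})]$ has eigenvalues at least $\frac12K(0,0)(1-e^{-1})$. Hence, for small $\eta$ and large $n$, the map $s\mapsto s-M^{-1}T(s)$ is a contraction of a ball of radius $C\eta/\sqrt n$ into itself. At its fixed point $T(s)=0$, and

$$V'(\mu_r+s_r)\ge\xi'(\mu_r)-C(|\delta|+|s|)\ge(1-C\eta)/\sqrt n .$$

Fix $\eta$ so small that the last quantity is positive. By (2), each $\delta$ with $n\delta$ an integer then gives a critical point of $Q$ with positive definite Hessian. There are at least $\eta\sqrt n$ such points, and they have different numbers of negative coordinates.

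Next, let $g=\Phi(\cdot-\mu_1)-\Phi(\cdot-\mu_2)$. The Hessian of $\|F_{\delta,s}-E_n\|^2$ in $(\delta,s)$ equals twice the Gram matrix of $g,-\phi_{\mu_1}/2,-\phi_{\mu_2}/2$, up to $o(1)$, since the terms involving second derivatives of $F_{\delta,s}$ are bounded multiples of values of $V$ and $V'$. This Gram matrix is nonsingular for each $\tau$. Its first diagonal entry is $\|g\|^2\ge c\tau$, its other entries are bounded, and its lower block is $M/2$. Its least eigenvalue is therefore bounded below for $\tau\ge1$.

Thus the criterion is strictly convex in $(\delta,s)$ on the region considered. Suppose that three of the local minimizers were global. A convex combination of the two with extreme values of $\delta$, chosen to have the middle value of $\delta$, would give a point of $\mathbb R^n$ with smaller $Q$. This is impossible.

Finally, choose one of the minimizers with $\delta\ge\eta/(2\sqrt n)$. Then $G_a-G_\theta=\delta$ on an interval of length at least $\tau$, which gives the first inequality. For $\tau\ge C$,

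$$Q(a)^{1/2}\ge\delta\|g\|-C|s|-B/\sqrt n\ge c\sqrt{\tau/n},$$

while $Q(\theta)\le B^2/n$. □

**4. Discussion.** Agreement among different starting points is not needed to justify Edelman's procedure, and by Theorem 3 it cannot be counted on in large samples. For means in a fixed interval it is enough to check conditions (i) and (ii). These involve only the function $V_a$ and its derivative at the fitted points.

Edelman's consistency theorem for the global minimizer holds for arbitrary means. This generality does not extend to local minimizers. Taking $\tau=n$ in Theorem 3 produces, with probability bounded away from zero, a local minimizer whose loss $\|G_a-G_\theta\|^2$ is bounded away from zero. The same theorem shows that the factor $e^{2L^2}$ cannot be replaced by one of smaller order than $L$. The correct growth in $L$ is left open, as is the question whether the factor $\exp(C\sqrt{\log n})$ in Corollary 2(b) is needed. No bound on the number of steps of (11) has been proved.

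The argument uses the equality of the weights to match the ordered fitted means with the ordered comparison means. It uses distribution functions, rather than densities, so that each matched pair contributes a term of one sign. It uses normality through Lemma 1. It would be of interest to know which other location families, and which of the weighted distances mentioned by Edelman, admit a comparison whose constant is independent of the number of components.
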